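# AN EXACT TEST ALONG RAYS FOR ADJOINT STATES IN STATE-CONSTRAINED OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Azé obtained optimality conditions for state-constrained linear-quadratic control under a qualification of Attouch–Brezis type. We replace it by a necessary and sufficient condition. At an optimal pair, the adjoint state exists exactly when the optimal value does not decrease at an infinite rate along any single ray of perturbations. No uniformity in the ray and no interior point are required. The adjoint state lies in the dual of a Banach space determined by the constraints. It can be taken in the dual of the given perturbation space when the closure of the cone of feasible perturbations lies in the span of that cone. For non convex problems with a strictly differentiable constraint map, we characterize the multiplier rule, exact penalization and error bounds along rays, provided that the derivative maps the span of the differences of the convex constraint set onto the target space.

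**Key words.** Optimal control, state constraints, convex duality, Lagrange multipliers, calmness.

**AMS subject classifications.** 49K27, 49N15, 90C46.

## 1. Introduction

Consider a linear-quadratic control problem with state equation $Ay=f+Bv$ and convex constraints $y\in K$, $v\in\mathcal U_{\rm ad}$. Azé [3, Theorem 2.1] perturbs $f$ by elements of a Banach space $Z$. He obtains an adjoint state in $Z^*$ under the assumption

$$Z\subset\mathbb R_+\big(A(K)-B(\mathcal U_{\rm ad})-f\big).\tag{$S_Z$}$$

This condition is of Attouch–Brezis type [2]; see [4] for a related one. He also proves a non convex version under Robinson's condition [3, Theorem 3.2]. Both assumptions require every direction of perturbation to be feasible, at least to first order, and neither is necessary.

Several exact conditions for the existence of multipliers are known. Bounded steepness [8] and calmness [7] ask for an estimate on the optimal value which is uniform over all perturbations. Other conditions are stated in the dual space [6, 17].

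The closest work concerns a simpler test. In finite dimension, a convex function has no subgradient at a point where it is finite exactly when one of its directional derivatives there is $-\infty$ [15, Theorem 23.3]. Bonnans and Shapiro [5, Proposition 2.134], Shapiro [16, Proposition 2.8] and Zălinescu [20, Corollary 5] give this test in infinite dimension when the function has a point of continuity, possibly relative to the span of its domain. For pointwise constraints in $L^r$ or $H^1_0$ there is often no such point.

We show that completeness can take the place of the point of continuity. The main result is Theorem 2.4, which replaces $(S_Z)$ by an exact condition on one-parameter perturbations. Corollary 2.5 deduces a sufficient condition on the constraints alone which is strictly weaker than $(S_Z)$. Section 3 treats non convex problems under a surjectivity assumption weaker than Robinson's. There the constraint value is restricted to an exact ray, whereas the directional notions of [9, 13] use conical neighborhoods of a direction.

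Everything rests on Lemma 2.2, which solves countably many nonlinear equations with one common unknown right-hand side. Its proof combines two classical ideas. One is the iteration of Graves [10]. The other is the summation of a series of bad directions, familiar from ordered Banach spaces [1] and convex series [11]. Gauge norms were used for dual attainment by Léonard [12].

We write $B_X$ for the closed unit ball of $X$, $B(x,r)$ for a closed ball, $i_S$ for the indicator function of $S$, and $d(\cdot,S)$ for the distance to $S$. The class of proper lower semicontinuous convex functions on $X$ is $\Gamma_0(X)$. For Banach spaces $X,W$ and $F\in\Gamma_0(X\times W)$, put $\varphi(w)=\inf_xF(x,w)$, so that $\varphi^*=F^*(0,\cdot)$. If $\varphi(0)$ is finite, let

$$\varphi'(0;w)=\lim_{t\downarrow0}\frac{\varphi(tw)-\varphi(0)}t=\inf_{t>0}\frac{\varphi(tw)-\varphi(0)}t\in[-\infty,+\infty].$$

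In that case the equality

$$\inf_{x\in X}F(x,0)=-\inf_{y\in W^*}F^*(0,y)\tag{1}$$

is equivalent to lower semicontinuity of $\varphi$ at $0$. It holds with the right-hand infimum attained exactly when $\partial\varphi(0)\ne\emptyset$ [19, Theorem 2.6.1].

**Theorem 1.1.** *Let $X,W$ be Banach spaces, let $F\in\Gamma_0(X\times W)$ and let $\varphi(0)$ be finite. Put $P=\mathbb R_+\operatorname{dom}\varphi$ and $E=P-P$. Then $E$ has a complete norm, unique up to equivalence, for which it embeds continuously in $W$. The following are equivalent:*

1. *$\varphi'(0;w)>-\infty$ for every $w\in W$;*
2. *some linear form $\ell$ on $E$ satisfies $\varphi\ge\varphi(0)+\ell$ on $E$;*
3. *some $\ell\in E^*$ satisfies this inequality.*

*Suppose in addition that*

$$\operatorname{cl}_WP\subset P-P.\tag{R}$$

*Then these assertions are equivalent to $\partial\varphi(0)\neq\emptyset$. Under (R), moreover, equality (1) holds if and only if $\liminf_{t\downarrow0}\varphi(tw)\ge\varphi(0)$ for every $w\in W$.*

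Condition (R) holds if either $P$ or $P-P$ is closed. If $P$ is a closed subspace, assertion 1 also holds, by convexity of $\varphi$ on each line. This recovers [3, Theorem 1.1].

## 2. The convex case

### 2.1. Duality along rays

Let $X,W$ be Banach spaces, let $T\in L(X,W)$, and let $M\subset B_X$ be closed and convex with $0\in M$. These properties of $M$ give

$$m_i\in s_iM,\quad s_i\ge0,\quad\sum_is_i\le s<\infty\quad\Longrightarrow\quad\sum_im_i\in sM,\tag{2}$$

the last series being absolutely convergent. Put $P=\mathbb R_+T(M)$, $E=P-P$ and

$$\|z\|_E=\inf\{s>0:z\in sT(M-M)\}.$$

This is a norm on $E$, and $\|z\|_W\le2\|T\|\,\|z\|_E$. Each $z\in E$ can be written

$$z=T(a-b)\quad\text{with}\quad a,b\in2\|z\|_EM.\tag{3}$$

**Lemma 2.1.** *The space $E$ is complete. If $\operatorname{cl}_WP\subset E$, there is $c$ such that $\|z\|_E\le c\|z\|_W$ for all $z\in P$.*

*Proof.* Let $\sum\|z_n\|_E<\infty$. The series $\sum z_n$ converges in $W$. By (2) and (3), its tail from the index $k$ lies in $s_kT(M-M)$, where $s_k=2\sum_{n\ge k}\|z_n\|_E$. Hence it converges in $E$, and $E$ is complete.

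Assume $\operatorname{cl}_WP\subset E$ and take any sequence $(z_n)$ in $P\cap B_W$. The operator $Q\alpha=\sum\alpha_nz_n$ is continuous from $\ell^1$ to $W$. It sends nonnegative sequences into $\operatorname{cl}_WP$, so $Q(\ell^1)\subset E$. By the closed graph theorem it is continuous into $E$, whence $\sup_n\|z_n\|_E<\infty$. Thus $P\cap B_W$ is bounded in $E$. ∎

**Lemma 2.2.** *Let the maps $G_j:M\to E$, $j\ge1$, satisfy*

$$\|G_j(0)\|_E\le\varepsilon_j,\qquad\|G_j(u)-G_j(u')\|_E\le\varepsilon_j\|u-u'\|\quad(u,u'\in M),$$

*where $\sum_j\varepsilon_j\le1/4$. Then there are $u,u_j\in M$ such that $u_j\to u$ and*

$$Tu_j+G_j(u_j)=Tu\quad\text{for every }j.$$

*Proof.* We construct, by induction on $k\geq 0$, elements $u_j^k$ and $z_j^k$ such that

$$u_j^k\in(1-2^{-k})M,\qquad\sum_j\|z_j^k\|_E\le2^{-k-2}.\tag{4}$$

Start with $u_j^0=0$ and $z_j^0=G_j(0)$. Given step $k$, use (3) to write $z_j^k=T(a_j^k-b_j^k)$ with $a_j^k,b_j^k\in2\|z_j^k\|_EM$. Set

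$$u_j^{k+1}=u_j^k+b_j^k+\sum_{i\ne j}a_i^k,\qquad z_j^{k+1}=G_j(u_j^{k+1})-G_j(u_j^k).$$

By (2), $u_j^{k+1}-u_j^k\in2^{-k-1}M$. Hence $u_j^{k+1}\in(1-2^{-k-1})M$ and $\|z_j^{k+1}\|_E\le2^{-k-1}\varepsilon_j$. This proves (4) at step $k+1$.

Since $\sum_{j,k}2\|z_j^k\|_E\le1$, the sums

$$a_j=\sum_ka_j^k,\qquad b_j=\sum_kb_j^k,\qquad u=\sum_ja_j$$

converge absolutely, $u\in M$, and $a_j,b_j\to0$. Moreover

$$u_j:=\lim_ku_j^k=u-a_j+b_j\in M,$$

so $u_j\to u$. Finally $\sum_{k\le n}z_j^k=G_j(u_j^n)$. Letting $n\to\infty$ gives $G_j(u_j)=T(a_j-b_j)=Tu-Tu_j$. ∎

*Proof of Theorem 1.1.* We may assume $\varphi(0)=0$. Choose $x_0$ with $r_0=F(x_0,0)<\infty$. In $X\times W\times\mathbb R$ with the maximum norm, let $M$ be the intersection of the unit ball with $\operatorname{epi}F-(x_0,0,r_0)$. Let $T$ be the projection onto $W$. By convexity $\mathbb R_+T(M)=P$, and

$$\varphi\le\beta:=r_0+1\quad\text{on }T(M).$$

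Lemma 2.1 provides the complete norm on $E$. Its uniqueness up to equivalence follows from the closed graph theorem.

The implications $3\Rightarrow2\Rightarrow1$ are immediate, since $\varphi=+\infty$ outside $P$. Assume 1. Then $\sigma=\varphi'(0;\cdot)$ is finite and sublinear on $P$, and $\sigma\le\varphi$. We claim that, for some $\kappa\geq 0$,

$$\sigma(w)\ge-\kappa\|w\|_E\quad\text{for all }w\in P.\tag{5}$$

Otherwise, by homogeneity, there are $w_j\in P$ with $\|w_j\|_E\le2^{-j-2}$ and $\sigma(w_j)\le-j$. Lemma 2.2, with $G_j\equiv w_j$, gives $u,u_j\in M$ such that $Tu=Tu_j+w_j$. Then

$$\sigma(Tu)\le\sigma(Tu_j)+\sigma(w_j)\le\beta-j\quad\text{for every }j,$$

which contradicts 1.

For $w\in E$ put

$$\tilde\sigma(w)=\inf_{z\in P}\big(\sigma(z)+\kappa\|w-z\|_E\big).$$

By (5), $|\tilde\sigma|\le\kappa\|\cdot\|_E$. The function $\tilde\sigma$ is sublinear, and $\tilde\sigma\le\sigma\le\varphi$ on $P$. The Hahn–Banach theorem gives a linear form $\ell\le\tilde\sigma$, and this proves 3.

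Now assume (R). By Lemma 2.1, (5) implies $\sigma\ge-\kappa c\|\cdot\|_W$ on $P$. The preceding construction, carried out in $W$, gives an element of $\partial\varphi(0)$. Conversely, a subgradient gives assertion 2.

It remains to show that if $\varphi$ is not lower semicontinuous at $0$, this is visible on a ray. Take $\eta>0$ and $w_j\to0$ with $\varphi(w_j)<-\eta$. Since $w_j\in P$, Lemma 2.1 allows us to assume, after extraction, that $\|jw_j\|_E\le2^{-j-2}$. Lemma 2.2 gives $u,u_j\in M$ with $Tu=Tu_j+jw_j$. By convexity,

$$\varphi\Big(\frac{Tu}{j+1}\Big)\le\frac{\beta-j\eta}{j+1}\longrightarrow-\eta.\qquad∎$$

In reflexive spaces, (R) is exactly the condition on a bounded closed convex domain which makes the ray test valid for all functions in $\Gamma_0(W)$ with that domain.

**Proposition 2.3.** *Let $W$ be reflexive, and let $D\subset W$ be bounded, closed and convex with $0\in D$. Suppose that $P=\mathbb R_+D$ does not satisfy (R). Then there is $\varphi\in\Gamma_0(W)$ with domain $D$ such that $\varphi'(0;w)>-\infty$ for all $w$, while $\partial\varphi(0)=\emptyset$.*

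*Proof.* After scaling, take $M=D$ and $T=I$. The set $D-D$ is weakly compact, so it is closed in $W$ and is the unit ball of $E$. Choose $w_j\in P$ converging in $W$ to a point outside $E$. Then $(w_j)$ is unbounded in $E$.

Let $E_*$ be the closure in $E^*$ of the restrictions of the elements of $W^*$. By the bipolar theorem,

$$\|z\|_E=\sup\{\ell(z):\ell\in E_*,\ \|\ell\|\le1\}.$$

The Banach–Steinhaus theorem and a possible change of sign give $\ell\in E_*$ with $\inf_j\ell(w_j)=-\infty$. On $D$, the form $\ell$ is a uniform limit of $W$-continuous functions. Thus the function $\varphi$ equal to $\ell$ on $D$ and to $+\infty$ elsewhere lies in $\Gamma_0(W)$. Its directional derivative at $0$ is $\ell$ on $P$ and $+\infty$ elsewhere. A subgradient $y$ would satisfy $\ell(w_j)\ge\langle y,w_j\rangle$, which is impossible because the right-hand side is bounded. ∎

**Remark 1.** It is not enough to test a residual set of rays in $P$. On $L^2(0,1)$, let $\varphi(w)=-(\operatorname{ess\,inf}w)^{1/2}$ for $w\ge0$, and $\varphi(w)=+\infty$ otherwise. This function is convex and lower semicontinuous, and (R) holds. The directions of slope $-\infty$ form the set $\bigcup_n\{w\ge1/n\}$, which is nonempty but meagre in $P$.

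### 2.2. Abstract optimal control problems

We keep the notation of [3]. Let $V,\mathcal U,\mathcal H$ be Hilbert spaces, and let $A:V\to V^*$ be the isomorphism given by a continuous elliptic bilinear form. Let $B\in L(\mathcal U,V^*)$, $C\in L(V,\mathcal H)$, $f\in V^*$ and $z_d\in\mathcal H$, and let $N\in L(\mathcal U,\mathcal U)$ be symmetric and nonnegative. Put

$$J(y,v)=\tfrac12\|Cy-z_d\|_{\mathcal H}^2+\tfrac12\langle Nv,v\rangle_{\mathcal U}.$$

Let $K\subset V$ and $\mathcal U_{\rm ad}\subset\mathcal U$ be convex, and let $Z$ be any Banach space continuously embedded in $V^*$. For $g\in Z$ define

$$\mathcal F(g)=\{(y,v)\in K\times\mathcal U_{\rm ad}:Ay=f+Bv+g\},\qquad\varphi(g)=\inf_{\mathcal F(g)}J.$$

The control problem is to minimize $J$ on $\mathcal F(0)$. We assume that $\mathcal F(0)\neq\emptyset$ and that

$$\mathcal C=\{(y,v,g):g\in Z,\ (y,v)\in\mathcal F(g)\}$$

is closed in $V\times\mathcal U\times Z$. Closedness holds when $K$ and $\mathcal U_{\rm ad}$ are closed, and also in the setting of [3, Theorem 2.2]. Finally set

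$$P_Z=Z\cap\mathbb R_+\big(A(K)-B(\mathcal U_{\rm ad})-f\big),\qquad E_Z=P_Z-P_Z,\qquad\mathcal D=\bigcup_{g\in Z}\mathcal F(g).$$

Theorem 1.1 applies to $F=J+i_{\mathcal C}$, with $P=P_Z$, and makes $E_Z$ a Banach space.

**Theorem 2.4.** *Let $(\bar y,\bar v)\in\mathcal F(0)$. Let $\bar p\in V$ solve $A^*\bar p=C^*\Lambda_{\mathcal H}(C\bar y-z_d)$, where $\Lambda_{\mathcal H}$ is the Riesz isomorphism. The following are equivalent:*

1. *$(\bar y,\bar v)$ is optimal, and $\varphi'(0;g)>-\infty$ for each $g\in Z$;*
2. *there is a linear form $\bar q$ on $E_Z$ such that, for all $(y,v)\in\mathcal D$,*
$$\langle A(y-\bar y),\bar p\rangle-\langle A(y-\bar y)-B(v-\bar v),\bar q\rangle+\langle N\bar v,v-\bar v\rangle_{\mathcal U}\ge0;\tag{6}$$
3. *(6) holds with some $\bar q\in E_Z^*$.*

*If $\operatorname{cl}_ZP_Z\subset E_Z$, they are also equivalent to:*

4. *(6) holds with some $\bar q\in Z^*$.*

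*If $B(\mathcal U_{\rm ad}-\bar v)\subset Z$, then (6) is equivalent to the two inequalities*

$$\langle A(y-\bar y),\bar p-\bar q\rangle\ge0\quad\text{for all }y\in K\cap(\bar y+A^{-1}(Z)),$$

$$\langle N\bar v,v-\bar v\rangle_{\mathcal U}+\langle B(v-\bar v),\bar q\rangle\ge0\quad\text{for all }v\in\mathcal U_{\rm ad}.$$

*In particular, for $Z=V^*$ the system is decoupled on the whole of $K$ and $\mathcal U_{\rm ad}$.*

*Proof.* The affine map

$$e(y,v)=Ay-f-Bv=A(y-\bar y)-B(v-\bar v)$$

sends the convex set $\mathcal D$ into $P_Z$. Let $\bar q$ be any linear form on $E_Z$. The function $J-\bar q\circ e$ is convex on $\mathcal D$. The left-hand side of (6) is its derivative at $(\bar y,\bar v)$ along the segment towards $(y,v)$. Hence (6) says that $(\bar y,\bar v)$ minimizes this function on $\mathcal D$, that is,

$$\varphi(g)\ge J(\bar y,\bar v)+\langle g,\bar q\rangle\quad\text{for all }g\in E_Z.$$

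Since $\varphi(0)\le J(\bar y,\bar v)$, this means that $(\bar y,\bar v)$ is optimal and that $\varphi\ge\varphi(0)+\bar q$ on $E_Z$. The equivalences now follow from Theorem 1.1.

If $B(\mathcal U_{\rm ad}-\bar v)\subset Z$, then $\mathcal D=\big(K\cap(\bar y+A^{-1}(Z))\big)\times\mathcal U_{\rm ad}$. For $(y,v)\in\mathcal D$, both $A(y-\bar y)=e(y,\bar v)$ and $B(v-\bar v)=-e(\bar y,v)$ then lie in $E_Z$. The two inequalities are the cases $v=\bar v$ and $y=\bar y$ of (6), and their sum is (6). ∎

Assertion 1 involves the cost. The following sufficient condition does not.

**Corollary 2.5.** *Let $\bar x=(\bar y,\bar v)\in\mathcal F(0)$ and assume $\operatorname{cl}_ZP_Z\subset E_Z$. Assume also that for each $g\in Z$ there are $\kappa,\delta>0$, depending on $g$, such that*

$$d(x,\mathcal F(0))\le\kappa t\quad\text{whenever }0<t<\delta\text{ and }x\in\mathcal F(tg)\cap B(\bar x,\delta).\tag{7}$$

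*Then $\bar x$ is optimal if and only if (6) holds with some $\bar q\in Z^*$. Both assumptions follow from $(S_Z)$.*

*Proof.* By Theorem 2.4, it suffices for the equivalence to check that optimality implies assertion 1. If $\bar x$ is optimal, then $\langle DJ(\bar x),x'-\bar x\rangle\ge0$ for $x'\in\mathcal F(0)$. Therefore

$$\langle DJ(\bar x),x-\bar x\rangle\ge-\|DJ(\bar x)\|\,d(x,\mathcal F(0))\quad\text{for every }x.$$

Let $x\in\mathcal F(tg)$ with $t>0$. Apply this inequality and (7) to $\bar x+s(x-\bar x)\in\mathcal F(stg)$, for small $s>0$. Dividing by $s$ and using the convexity of $J$, we get $J(x)\ge J(\bar x)-\kappa t\|DJ(\bar x)\|$. Thus $\varphi'(0;g)>-\infty$.

Under $(S_Z)$ we have $P_Z=Z$. Given $g\in Z$, choose $\lambda>0$ and $x'\in\mathcal F(-\lambda g)$. For $x\in\mathcal F(tg)$, the point $(\lambda x+tx')/(\lambda+t)$ lies in $\mathcal F(0)$, at distance at most $t\|x-x'\|/\lambda$ from $x$. This gives (7). ∎

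Hence Theorems 2.1 and 2.2 of [3] are special cases of Theorem 2.4.

**Remark 2.** The closure assumption cannot be omitted in assertion 4. Let $\mathcal U$ be infinite dimensional, let $B$ be compact and injective, and choose $v_0$ outside the range of $B^*$. Take $K=\{0\}$, $\mathcal U_{\rm ad}=\mathcal U$, $f=-Bv_0$, $N=I$ and $Z=V^*$. Assertion 1 holds at $(0,v_0)$, but assertion 4 would give $v_0=-B^*\bar q$.

### 2.3. Applications to elliptic equations

Let $\Omega\subset\mathbb R^d$ be any nonempty bounded open set, $V=H_0^1(\Omega)$ and $H=L^2(\Omega)$.

**Example 2.1.** Let $\mathcal U_{\rm ad}$ be closed and convex, let $\psi$ be measurable, and put $S(v)=A^{-1}(f+Bv)$. Let $W$ be either $V$ or a space $L^r(\Omega)\supset V$ with $1\le r<\infty$. For $\theta\in W$ set

$$m(\theta)=\inf\{J(S(v),v):v\in\mathcal U_{\rm ad},\ S(v)\ge\psi-\theta\ \text{a.e.}\}.$$

Let $\bar v$ solve the problem for $\theta=0$, and let $\bar y=S(\bar v)$. We claim that the system

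$$A^*\bar q=C^*\Lambda_{\mathcal H}(C\bar y-z_d)-\mu,$$

$$\langle\mu,y-\bar y\rangle\ge0\quad\text{for all }y\in W,\ y\ge\psi,$$

$$\langle N\bar v,v-\bar v\rangle_{\mathcal U}+\langle B(v-\bar v),\bar q\rangle\ge0\quad\text{for all }v\in\mathcal U_{\rm ad}$$

has a solution $(\bar q,\mu)\in H_0^1(\Omega)\times W^*$ if and only if

$$m(0)-m(t\theta)=O(t)\quad\text{as }t\downarrow0,\quad\text{for each fixed }\theta\in W,\ \theta\ge0.\tag{8}$$

Indeed, the constraint set is closed and convex in $(v,\theta)$, so Theorem 1.1 applies to $m$. The domain of $m$ contains all nonnegative elements of $W$, hence $E=W$. Since $m(t\theta)\ge m(t\theta^+)$, condition (8) is equivalent to the existence of $-\mu\in\partial m(0)$. With $y=S(v)+\theta$, this inclusion says that $(\bar y,\bar v)$ minimizes

$$J(S(v),v)+\langle\mu,y-S(v)\rangle\quad\text{over }\{y\in W:y\ge\psi\}\times\mathcal U_{\rm ad}.$$

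The system above is the first order condition for this convex problem.

Thus (8) characterizes the existence of a multiplier in $H^{-1}(\Omega)$ or $L^{r'}(\Omega)$, with no Slater point and no regularity of $\Omega$. Suppose that $d\ge2$, that $\psi$ is bounded, and that each state $S(v)$, $v\in\mathcal U_{\rm ad}$, is bounded. Then every element of $\operatorname{dom}m$ is bounded below, so this domain has empty interior in its span $W$. The earlier tests quoted from [5, 16, 20] do not apply.

**Example 2.2.** We show that Corollary 2.5 goes strictly beyond $(S_Z)$. Take $A=-\Delta$, $\mathcal U=Z=H$, $B=I$, $f=0$, and

$$\mathcal U_{\rm ad}=\{v\ge0\},\qquad K=\{y\in V:Ay\in H,\ Ay\le\gamma+\lambda y\}.$$

Here $\gamma\in H$ is nonnegative, and $\lambda\ge0$ is smaller than the first eigenvalue of $A$. The set $\mathcal C$ is closed. The operators $A^{-1}$ and $R=\sum_{n\geq 0}\lambda^nA^{-n}$ preserve positivity.

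Every $g\le0$ belongs to $P_Z$, as one sees by taking $y=0$ and $v=-g$. So $E_Z=H$. On the other hand, $(y,v)\in\mathcal F(g)$ implies $g\le v+g\le R\gamma$. Hence $P_Z$ has empty interior and $(S_H)$ fails.

Let $(y,v)\in\mathcal F(tg)$ and $v'=(v+tg)^+$. Both $v+tg$ and $0$ are at most $\gamma+\lambda A^{-1}v'$, so $(A^{-1}v',v')\in\mathcal F(0)$. Moreover $|v'-v|\le t|g|$ and $|v'-Ay|\le t|g|$, which gives (7). The decoupled system therefore holds at every optimal pair with $\bar q\in L^2(\Omega)$. Regular multipliers for mixed constraints of this kind are known by other methods [18]; the example serves only to compare the qualifications.

## 3. Extension to non convex problems

Let $X,Y$ be Banach spaces, let $U\subset X$ be open, and let $\mathcal K\subset U$ be closed and convex. In this section $f:U\to\mathbb R$ is the cost, $g:U\to Y$ is the constraint map, and $\bar x\in\mathcal K\cap g^{-1}(0)$.

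We assume that $g$ is strictly differentiable at $\bar x$. This means that the Lipschitz constant $\varepsilon(r)$ of $g-Dg(\bar x)$ on $B(\bar x,r)$ tends to $0$ with $r$. In [3, Theorem 3.2] it is required that $Dg(\bar x)(\mathbb R_+(\mathcal K-\bar x))=Y$. We assume only

$$Dg(\bar x)\big(\mathbb R_+(\mathcal K-\mathcal K)\big)=Y.\tag{9}$$

In the lemma and the proofs we take $\bar x=0$, $T=Dg(0)$ and $M=\mathcal K\cap B_X$. By (9), the space $E$ of subsection 2.1 is $Y$. By Lemma 2.1 and the open mapping theorem, $\|\cdot\|_E$ is an equivalent norm on $Y$, and we use it. Fix $\rho\in(0,1]$ and $L$ such that $\rho B_X\subset U$ and $g$ is $L$-Lipschitz on $\rho B_X$. For $x\in\mathcal K$ and $t>0$ with $\|x\|+t\le\rho$, and for $w_0\in Y$, put

$$\eta(x,t,w_0)=\|t^{-1}g(x)-w_0\|+L\|x\|+\varepsilon(\|x\|+t).$$

**Lemma 3.1.** *Assume (9) and $\sum_j\eta(x_j,t_j,w_0)\le1/4$. Then there are $w\in Y$ and a convergent sequence $(u_j)$ in $M$ such that the points $x_j'=(1-t_j)x_j+t_ju_j$ of $\mathcal K$ satisfy*

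$$g(x_j')=t_jw\quad\text{for every }j.$$

*Proof.* For $u\in M$ define

$$G_j(u)=t_j^{-1}g\big((1-t_j)x_j+t_ju\big)-w_0-Tu.$$

The argument of $g$ has norm at most $\|x_j\|+t_j$, so $G_j$ is Lipschitz with constant $\varepsilon(\|x_j\|+t_j)$. Also $\|G_j(0)\|\le\|t_j^{-1}g(x_j)-w_0\|+L\|x_j\|$. Lemma 2.2 gives $u_j\to u$ in $M$ with $Tu_j+G_j(u_j)=Tu$. Take $w=w_0+Tu$. ∎

For $w\in Y$, let $\mathcal T(w)$ be the set of $h\in X$ for which there are $t_k\downarrow0$ and $h_k\to h$ with

$$\bar x+t_kh_k\in\mathcal K,\qquad g(\bar x+t_kh_k)=t_kw.$$

If $f$ is Hadamard differentiable at $\bar x$, then $t_k^{-1}\big(f(\bar x+t_kh_k)-f(\bar x)\big)\to\langle Df(\bar x),h\rangle$. So the values of $Df(\bar x)$ on $\mathcal T(w)$ are rates of change of the cost when the constraint value moves exactly along $\mathbb R_+w$.

**Theorem 3.2.** *Let $f$ be Hadamard differentiable at $\bar x$, let $g$ be strictly differentiable at $\bar x$, and assume (9). There is $q\in Y^*$ such that*

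$$\langle Df(\bar x)+q\circ Dg(\bar x),x-\bar x\rangle\ge0\quad\text{for all }x\in\mathcal K\tag{10}$$

*if and only if $Df(\bar x)$ is bounded below on $\mathcal T(w)$ for each $w\in Y$.*

*Proof.* Write $\xi=Df(0)$. If $h\in\mathcal T(w)$, then $Th=w$ and $h\in\operatorname{cl}(\mathbb R_+\mathcal K)$. So (10) gives $\langle\xi,h\rangle\ge-\langle q,w\rangle$.

Suppose now that no $q$ satisfies (10). We first find $w_0\in Y$ and a sequence $(h_n)$ with

$$h_n\in\mathbb R_+M,\qquad Th_n=w_0,\qquad\langle\xi,h_n\rangle\to-\infty.\tag{11}$$

Let $\varphi(w)=\inf\{\langle\xi,x\rangle:x\in M,\ Tx=w\}$. Then $\varphi(0)$ is finite and nonpositive.

If $\varphi(0)<0$, choose $h\in M\cap\ker T$ with $\langle\xi,h\rangle<0$, and take $w_0=0$, $h_n=nh$.

If $\varphi(0)=0$, any $-q\in\partial\varphi(0)$ would satisfy (10) on $M$, hence on $\mathcal K$. So $\partial\varphi(0)=\emptyset$. Condition (R) holds by (9), and Theorem 1.1 gives $w_0$ with $\varphi'(0;w_0)=-\infty$. Thus there are $s_n>0$ and $m_n\in M$ with $Tm_n=s_nw_0$ and $\langle\xi,m_n\rangle\le-ns_n$. Take $h_n=m_n/s_n$. This proves (11) in both cases.

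Choose a sequence $(n(j))$ which takes every positive integer value infinitely often. For fixed $n$, we have $th_n\in\mathcal K$ for small $t>0$, and $\eta(th_n,t,w_0)\to0$ as $t\downarrow0$. We can therefore choose $t_j\downarrow0$ such that $x_j=t_jh_{n(j)}$ satisfies $\eta(x_j,t_j,w_0)\le2^{-j-2}$. Lemma 3.1 gives a single $w\in Y$ and $u_j\to u$ such that

$$x_j'=t_j\big((1-t_j)h_{n(j)}+u_j\big)\in\mathcal K,\qquad g(x_j')=t_jw.$$

Fix $n$ and let $j\to\infty$ through the indices with $n(j)=n$. We obtain $h_n+u\in\mathcal T(w)$. By (11), $\xi$ is not bounded below on $\mathcal T(w)$. ∎

**Remark 3.** This contains [3, Theorem 3.2]. Let $\bar x$ be a local minimizer of $f$ on $\mathcal K\cap g^{-1}(0)$ and assume Robinson's condition, which implies (9). Then

$$\mathcal T(0)=\ker Dg(\bar x)\cap\operatorname{cl}\mathbb R_+(\mathcal K-\bar x);$$

see [14] or the first step of the proof in [3]. Local minimality gives $Df(\bar x)\ge0$ on this set. Given $w$, choose $h'\in\mathbb R_+(\mathcal K-\bar x)$ with $Dg(\bar x)h'=-w$. Then $\mathcal T(w)+h'\subset\mathcal T(0)$, so $Df(\bar x)\ge-\langle Df(\bar x),h'\rangle$ on $\mathcal T(w)$.

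Lemma 3.1 also shows that estimates along individual rays are automatically uniform.

**Theorem 3.3.** *Let $f$ be Lipschitz near $\bar x$, let $g$ be strictly differentiable at $\bar x$, assume (9), and let $0<\alpha\le1$. The following are equivalent:*

1. *there are $\kappa,\delta>0$ such that $f(x)+\kappa\|g(x)\|^\alpha\ge f(\bar x)$ for all $x\in\mathcal K\cap B(\bar x,\delta)$;*
2. *for each $w\in Y$ there are $\kappa,\delta>0$ such that $f(x)+\kappa t^\alpha\ge f(\bar x)$ whenever $x\in\mathcal K\cap B(\bar x,\delta)$, $0<t<\delta$ and $g(x)=tw$.*

*Proof.* Clearly 1 implies 2. If 1 fails, there are $x_j\to0$ in $\mathcal K$ with

$$d_j:=f(0)-f(x_j)>j^2\|g(x_j)\|^\alpha.$$

Put $t_j=(d_j/j)^{1/\alpha}>0$. Then $t_j\to0$ and $\|g(x_j)\|/t_j\le j^{-1/\alpha}$, so $\eta(x_j,t_j,0)\to0$. Lemma 3.1 applies along a subsequence. It gives $w\in Y$ and $x_j'\in\mathcal K$ with $g(x_j')=t_jw$ and $\|x_j'-x_j\|\le2t_j$. If $L_f$ is a local Lipschitz constant of $f$, then for large $j$ in the subsequence

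$$f(x_j')\le f(0)-jt_j^\alpha+2L_ft_j\le f(0)-(j-2L_f)t_j^\alpha.$$

Hence 2 fails for this $w$. ∎

Taking $f=-d(\cdot,\mathcal K\cap g^{-1}(0))$, we see that under (9) a local Lipschitz or Hölder error bound holds as soon as it holds, with the same exponent, on each ray separately.

**Remark 4.** Assumption (9) cannot be dropped from either theorem. Take $X=\mathcal K=\mathbb R$, $\bar x=0$, $f(x)=x$ and $g(x)=(x^2,x^3)$. For each $w$, the set $g^{-1}(\mathbb R_+w)$ contains at most one nonzero point, so both ray conditions hold. Yet (10) has no solution, and assertion 1 of Theorem 3.3 fails for $\alpha=1$.

**Example 3.1.** In the setting of subsection 2.3, consider

$$g(y,v)=Ay+b(y)-Bv,\qquad\mathcal K=\{y\in V:y\ge\psi\}\times\mathcal U_{\rm ad},$$

where $\mathcal U_{\rm ad}$ is closed and convex and $b\in C^1(\mathbb R)$ has a bounded nonnegative derivative. Since $V\subset L^s(\Omega)$ for some $s>2$, the map $g$ is $C^1$ from $V\times\mathcal U$ to $V^*$. At any feasible pair, $A+b'(\bar y)$ is an isomorphism from $V$ onto $V^*$. Writing $y=(\bar y+y^+)-(\bar y+y^-)$ shows that $\mathcal K-\mathcal K\supset V\times\{0\}$. Hence (9) holds at every feasible pair, whatever $\psi$, $B$ and $\mathcal U_{\rm ad}$ may be. For this semilinear problem and any Hadamard differentiable cost, Theorem 3.2 thus characterizes the existence of an adjoint state in $H^1_0(\Omega)$ without any further qualification.
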